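# Signed Core-Sets for Projective Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the distances from all the points of a set $P\subseteq\mathbb R^d$ to any given $k$-flat are determined, within a factor $1\pm\varepsilon$, by $O(k/\varepsilon^2)$ signed and weighted points of $P$. Using such core-sets, we compute $n^{O(k/\varepsilon^2)}$ flats that include a $(1+\varepsilon)$-approximate smallest radius $k$-flat for *every* subset of the $n$ input points. We prove that this exponent is optimal. As a consequence, covering a prescribed number of the points by $j$ $k$-flats can be $(1+\varepsilon)$-approximated deterministically in $dn^{O(k\varepsilon^{-2}(j+\log(1/\varepsilon)))}$ time. Earlier exponents were at least quadratic in $k$.

A second algorithm runs in $d(1/\varepsilon)^{O(jk^2/\varepsilon)}n^{O(jk/\varepsilon)}$ time. For one flat with outliers, we prove that its exponent of $n$ is optimal under the Exponential Time Hypothesis.

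## 1 Introduction

In projective clustering, we are given a set $P$ of $n$ points in $\mathbb R^d$, and we look for $j$ flats of dimension $k$ that are close to the points. We measure a solution by the largest distance from a point to its nearest flat. This measure is sensitive to noise, so one often asks that only $\mu$ of the points be covered. The others are *outliers*. The dimension may be as large as $n$, so the running time should be polynomial in $d$.

The main obstacle is that we do not know which points a flat has to cover. Har-Peled and Varadarajan [HV02], building on [BHI02], overcame it with a family of flats that contains a $(1+\varepsilon)$-approximate flat for every subset of $P$. We call such a family *$\varepsilon$-universal*. Their family has size $n^{O(k^6\varepsilon^{-5}\log(1/\varepsilon))}$, and comes from small subsets whose affine hull contains a good flat. Shyamalkumar and Varadarajan [SV12] reduced the size of these subsets to $O(k^2\varepsilon^{-1}\log(k/\varepsilon))$; see also [KR14]. Enumerating them takes $n^{O(k^2\varepsilon^{-1}\log(k/\varepsilon))}$ time.

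For one flat without outliers, there are algorithms linear in $nd$ and doubly exponential in $k$ [HV04, Pan04]. Ding [Din20] extends this approach to outliers, but discards more points than prescribed. Core-sets that preserve the cost of all solutions are known for one flat and sums of powers of distances [LMW26]. For the maximum distance, small ones do not exist even for two planes in $\mathbb R^3$ [Har04].

Our results are as follows. All the algorithms are deterministic.

- **Signed core-sets**: For every $k$-flat and radius $r$, there are $O(k/\varepsilon^2)$ points of $P$, with signs, that define an ellipsoid by an explicit formula. It contains all points of $P$ within distance $r$ of the flat, and none at distance $(1+\varepsilon)r$ or more (Theorem 3.2). This size is optimal (Proposition 5.1).

- **Universal families**: We compute an $\varepsilon$-universal family of $n^{O(k/\varepsilon^2)}$ flats (Theorem 4.3). This improves Theorem 4.1 of [HV02]. For $k\ge\varepsilon^{-2}\ln(1/\varepsilon)$, we show that $n^{\Omega(k/\varepsilon^2)}$ flats may be needed (Theorem 5.2).

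- **A $k$-flat with outliers**: We compute a $(1+\varepsilon)$-approximation, with no extra outliers, in $dn^{O(k\varepsilon^{-2}\log(1/\varepsilon))}$ time, or in $d(1/\varepsilon)^{O(k^2/\varepsilon)}n^{O(k/\varepsilon)}$ time. The Exponential Time Hypothesis (ETH) rules out $f(k,\varepsilon)(nd)^{o(k/\varepsilon)}$ time (Theorem 5.3).

  The closest lower bound we know rules out $f(d)n^{o(d)}$ time for principal component analysis with outliers [SFGP19]. It does not address the dependence on $\varepsilon$.

- **$j$ $k$-flats, with or without outliers**: We obtain the two running times stated in the abstract (Theorem 4.4).

The core-sets of [HV02, SV12] give a subspace in which one must still search for a flat, and this search has order $k^2$ degrees of freedom or more. A signed core-set instead tells us *which points* to cover. Once these are known, we can use a convex relaxation to restrict the search.

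Section 2 collects tools. Section 3 constructs the core-sets, and Section 4 gives the algorithms. The lower bounds are in Section 5, and open problems are in Section 6.

## 2 Preliminaries

Throughout, $k\ge1$ and $0<\varepsilon\le1/2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The linear subspace parallel to a flat $\mathcal F$ is its *direction*. The algorithms use real arithmetic, and a spectral decomposition is charged polynomial time.

**Definition 2.1** Let $\mathcal{RD}(S,\mathcal F)=\max_{p\in S}\mathrm{dist}(p,\mathcal F)$, and let $\mathcal{RD}_k(S)$ be its minimum over all $k$-flats $\mathcal F$. A family of $k$-flats is *$\varepsilon$-universal* for $P$ if, for every nonempty $S\subseteq P$, it contains a flat $\mathcal G$ with $\mathcal{RD}(S,\mathcal G)\le(1+\varepsilon)\mathcal{RD}_k(S)$.

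**Definition 2.2** The *tilt* of a subspace $V$ out of a subspace $E$ is
$$\mathrm{tilt}(V,E)=\|\Pi_{E^\perp}\Pi_V\|_F^2=\dim V-\mathrm{tr}(\Pi_V\Pi_E).$$

Projecting a flat onto the affine hull of $P$ increases no distance to a point of $P$. If this hull has dimension at most $k$, our problems are trivial. Hence the algorithms may assume $k<d<n$. Changing coordinates costs $O(dn^2)$ time at the start and for each output flat.

We begin with a crude estimate of the radius, by the maximal volume argument of [GT01].

**Lemma 2.3** *Some flat spanned by at most $k+1$ points of $S$ is within distance $(k+2)\mathcal{RD}_k(S)$ of every point of $S$.*

*Proof:* We may assume $r=\mathcal{RD}_k(S)>0$. Let $p_0,\dots,p_k\in S$ span a simplex of maximum $k$-volume, and let $p_{k+1}\in S$ be outside their affine hull. The projections of these $k+2$ points onto an optimal flat have an affine dependence $(\alpha_i)$ with $\max_i|\alpha_i|=1$. Then $\|\sum_i\alpha_ip_i\|\le(k+2)r$, so some altitude of the simplex $p_0\cdots p_{k+1}$ is at most $(k+2)r$. The altitude from $p_{k+1}$ is the shortest, since the opposite facet is the largest. ■

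We also need standard nets for the operator norm.

**Lemma 2.4** *(i) An $a\times b$ matrix with independent, mean zero entries in $[-1,1]$ has norm at most $5\sqrt{a+b}$ with probability at least $1/2$.*

*(ii) For $0<\delta\le1/2$, in $(1/\delta)^{O(ab)}$ time we can list matrices so that every $a\times b$ matrix of norm at most $1/\delta$ is within $\delta$ of one of them in operator norm.*

*Proof:* (i) Take $1/4$-nets of the two unit spheres, of sizes at most $9^a$ and $9^b$. The norm of a matrix $X$ is at most twice the maximum of $x^TXy$ over the nets. By Hoeffding's inequality, the failure probability is at most $9^{a+b}e^{-25(a+b)/8}<1/2$.

(ii) Round the entries independently, and without bias, to adjacent multiples of $\lambda=\delta/(5\sqrt{a+b})$. By (i), some outcome has error at most $\delta$. Its Frobenius norm is at most $(2/\delta)\sqrt{\min(a,b)}$. So it is $\lambda$ times an integer point in a ball of radius $O(\sqrt{ab}/\delta^2)$ in $\mathbb R^{ab}$. By volume, there are $(1/\delta)^{O(ab)}$ such points, and we list them coordinate by coordinate. ■

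Suppose that each point $p$ has a *label* $y_p\in\mathbb R^k$, which says where on the flat it should lie. For a multiset $Q$, let $f_Q:\mathbb R^k\to\mathbb R^d$ be any affine map minimizing $\sum_{p\in Q}\|p-f_Q(y_p)\|^2$. The next lemma says that a small $Q$ suffices. Its proof adapts the exchange argument used for optimal designs [MSTX19].

**Lemma 2.5** *Let $\rho>0$ and $0<\eta\le1$. Suppose an affine map $f$ satisfies $\|p-f(y_p)\|\le\rho$ on $S$. Then some multiset $Q$ of $O(k/\eta)$ points of $S$ satisfies $\|p-f_Q(y_p)\|^2\le(1+\eta)\rho^2$ for all $p\in S$.*

*Proof:* Scale so that $\rho=1$. Regard the vectors $z_p=(y_p,1)$, $p\in S$, as elements of their span, which has dimension $l\le k+1$. Let $\Sigma(Q)=\sum_{p\in Q}z_pz_p^T$, and let $L(Q)$ be the least squares cost of $Q$. Put $T=l+\lceil4l/\eta\rceil$. Among the multisets of $T-1$ points with $\Sigma(Q)$ invertible, choose one maximizing $L(Q)+\ln\det\Sigma(Q)$.

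Fix $p\in S$, and let $a=\|p-f_Q(y_p)\|^2$ and $h=z_p^T\Sigma(Q)^{-1}z_p$. By the rank-one update formulas for least squares, adding $p$ raises the objective by
$$\Gamma=\frac a{1+h}+\ln(1+h).$$
For the $T$ members of the enlarged multiset, define $a_i$ and $h_i$ in the same way, but with respect to the enlarged multiset. Then $\sum_i a_i\le T$, $\sum_i h_i=l$, and $0\le h_i\le1$.

If $h_i<1$, deleting member $i$ keeps $\Sigma$ invertible and lowers the objective by $a_i/(1-h_i)-\ln(1-h_i)$. By the choice of $Q$, this is at least $\Gamma$. Since $-(1-h_i)\ln(1-h_i)\le h_i$, we get $(1-h_i)\Gamma\le a_i+h_i$. This also holds when $h_i=1$. Summing gives $\Gamma\le(T+l)/(T-l)\le1+\eta/2$. Using $1+x\le e^x$,
$$a\le(1+h)\bigl(1+\eta/2-\ln(1+h)\bigr)\le e^{\eta/2}\le1+\eta.\qquad■$$

The last two lemmas concern the semidefinite relaxation of the radius, in which a projection is replaced by a matrix $0\preceq Y\preceq I$. Varadarajan *et al.* [VVYZ07] round it with a loss of $O(\sqrt{\log n})$ in the radius. We give up some dimensions instead, as is done for fair principal component analysis [TSS+19].

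**Lemma 2.6** *Let $0\preceq Y\preceq I$, let $p^TYp\le1$ for $n$ given vectors $p$, and let $q\ge1$ be an integer. In time polynomial in $n,d,q$, we can compute a subspace $H$ with $\dim H\ge\mathrm{tr}\,Y-3q-1$, such that $\|\Pi_Hp\|^2\le(1+\frac1{3q})n^{1/q}$ for all the given vectors.*

*Proof:* Put $\kappa=3q$ and $\gamma=1+1/\kappa$. Let $\lambda_1\le\dots\le\lambda_N$ be the positive eigenvalues of $Y$, with orthonormal eigenvectors $v_i$, and put $\lambda_{N+1}=1$. Start with $H=\{0\}$ and $\tau=0$. For $i=1,\dots,N+1$, do the following.

1. While $\tau<\lambda_i$, let $m=\dim H$. If $m=0$, set $\tau=\lambda_i$. Otherwise choose a unit vector $v\in H$ as described below, replace $H$ by $H\cap v^\perp$, and multiply $\tau$ by $(m+\kappa)/(m+\kappa-1)$.
2. If $i\le N$, add $v_i$ to $H$.

In step 2 we always have $\lambda_i\le\tau\le\gamma\lambda_i$. Consider the potential
$$\Phi=\sum_p\Bigl(\tau\|\Pi_Hp\|^2+\gamma\sum_{v_i\text{ not yet added}}\lambda_i\langle p,v_i\rangle^2\Bigr)^q .$$
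Initially $\Phi\le n\gamma^q$. Step 2 does not increase it, and neither does step 1 when $m=0$.

For $m\ge1$, let $v$ have coordinates $\pm1/\sqrt m$ in an orthonormal basis of $H$, with uniform 4-wise independent signs. If $\Pi_Hp\neq0$, then $\beta=\langle v,p\rangle^2/\|\Pi_Hp\|^2\in[0,1]$ has $\mathbf E\beta=1/m$ and $\mathbf E\beta^2\le3/m^2$. By $(1-\beta)^q\le1/(1+q\beta)$ and Cauchy–Schwarz,
$$\mathbf E(1-\beta)^q\le1-q\,\mathbf E\frac{\beta}{1+q\beta}\le1-\frac{q(\mathbf E\beta)^2}{\mathbf E\beta+q\mathbf E\beta^2}\le1-\frac q{m+\kappa}\le\Bigl(1-\frac1{m+\kappa}\Bigr)^q.$$
So the $L^q$ norm of the new value of $\tau\|\Pi_Hp\|^2$ is at most the old value. By Minkowski's inequality, $\Phi$ does not increase in expectation. The sample space can have size $m^{O(1)}$ [ABI86], and we take the best $v$ in it. At the end $\tau\ge1$, which gives the bound on $\|\Pi_Hp\|^2$.

The quantity $\tau(\dim H+\kappa)$ never decreases in step 1, and grows by at least $\lambda_i$ in step 2. Thus, just before $\tau$ first becomes at least $1$, the number $\dim H+\kappa$ is at least the sum of the eigenvalues added so far. The next operation removes at most one dimension. After it, each remaining eigenvector adds a dimension and none is removed. ■

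Given probability weights $w$ on $P$, let $C_w$ be the weighted covariance matrix, with eigenvalues $\nu_1\ge\dots\ge\nu_d$. Every flat $\mathcal F$ with direction $V$ satisfies
$$\mathrm{tr}(C_w\Pi_{V^\perp})\le\sum_pw_p\,\mathrm{dist}(p,\mathcal F)^2\le\mathcal{RD}(P,\mathcal F)^2.\tag{1}$$
The minimum of the middle term over $\ell$-flats is $\sum_{i>\ell}\nu_i$, and principal component analysis finds the minimizer. We solve the relaxation by multiplicative weights, in the manner of [GK07].

**Lemma 2.7** *Let $t=3\lceil\varepsilon^{-1}\ln n\rceil+1$, let $\ell\ge1$, and assume $\mathcal{RD}_\ell(P)>0$. In time polynomial in $n,d,1/\varepsilon$, we can compute weights $w$ and a flat $\mathcal G$ of dimension at most $\ell+t$ with $\mathcal{RD}(P,\mathcal G)^2\le e^{3\varepsilon}\sum_{i>\ell}\nu_i$.*

*Proof:* Let $\zeta=\varepsilon/3$, give each point weight $1$, and perform $n\lceil\zeta^{-2}\ln n\rceil$ rounds. In round $i$, find the least squares $\ell$-flat $\mathcal F_i$ for the normalized weights, and let $c_i$ be its cost. Put $\alpha_i=\mathcal{RD}(P,\mathcal F_i)^{-2}$, and multiply the weight of each $p$ by $1+\zeta\alpha_i\mathrm{dist}(p,\mathcal F_i)^2$. Let $w$ be the normalized weights of the round with the largest cost $c$.

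Let $X=\max_p\sum_i\alpha_i\mathrm{dist}(p,\mathcal F_i)^2$. Each round adds $1$ to the sum of some point, so $X\ge\zeta^{-2}\ln n$. Comparing the largest final weight with the total gives
$$(1+\zeta)^X\le n\exp\Bigl(\zeta c\sum_i\alpha_i\Bigr).$$
Hence $(1-3\zeta/2)X\le c\sum_i\alpha_i$. So the function $g(x)=\sum_i\alpha_i\mathrm{dist}(x,\mathcal F_i)^2/\sum_i\alpha_i$ is at most $(1+\varepsilon)c$ on $P$.

The quadratic part $Y$ of $g$ satisfies $0\preceq Y\preceq I$ and $\mathrm{tr}\,Y=d-\ell$. Since $g$ is a nonnegative quadratic, it has a minimizer $o$, and $(x-o)^TY(x-o)\le g(x)$. Apply Lemma 2.6 to the vectors $(p-o)/\sqrt{(1+\varepsilon)c}$ with $q=\lceil\varepsilon^{-1}\ln n\rceil$, and return $o+H^\perp$. As $n\ge3$, the rounding loses a factor of at most $e^{2\varepsilon}$. ■

## 3 Signed Core-Sets Exist

For $p\in\mathbb R^d$, write $\hat p=(p,1)\in\mathbb R^{d+1}$, and let $J=\mathrm{diag}(1,\dots,1,0)$. We will approximate $\mathrm{dist}(p,\mathcal F)^2$ by $\hat p^TB^{-1}\hat p$, where $B$ is $J$ plus a few signed terms $\hat p_i\hat p_i^T$.

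Matrices of this form, and the log-determinant objective below, appear in metric learning [DKJ+07]. What we need in addition is a bound on the number of terms that does not depend on $n$, $d$, or the spread of the points. We get it by charging a fixed price for each term.

**Lemma 3.1** *Let $\mathcal F$ be a $k$-flat in $\mathbb R^d$, and let $0<\eta\le1/4$. Let $u_a=\hat p_a/\rho_a$ be finitely many vectors, with $\rho_a>0$ and with signs $\sigma_a=\pm1$, at least one of them positive. Assume that $\mathrm{dist}(p_a,\mathcal F)\le\rho_a$ when $\sigma_a=1$, and $\mathrm{dist}(p_a,\mathcal F)\ge\rho_a$ when $\sigma_a=-1$.*

*Then there are integers $m_a\ge0$ with $\sum_am_a\le2(k+1)/\eta^2$, such that*
$$B=J+\eta\sum_a\sigma_am_au_au_a^T$$
*is positive definite. Moreover, $u_a^TB^{-1}u_a\le1+4\eta$ when $\sigma_a=1$, and $u_a^TB^{-1}u_a\ge1-4\eta$ when $\sigma_a=-1$.*

*Proof:* Fix $o\in\mathcal F$ and orthonormal vectors $e_1,\dots,e_{d-k}$ perpendicular to $\mathcal F$. Put $x_i=(e_i,-\langle e_i,o\rangle)$, $y_i=(e_i,0)$, and $D=\sum_ix_ix_i^T$. Then $\hat p^TD\hat p=\mathrm{dist}(p,\mathcal F)^2$ and $\mathrm{tr}(JD)=d-k$. The assumption says that
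$$\sigma_a\,u_a^TDu_a\le\sigma_a\quad\text{for all }a.\tag{2}$$

For any $B\succ0$, we have $x_i^TBx_i+y_i^TB^{-1}y_i\ge2\langle x_i,y_i\rangle=2$. Since $\sum_iy_iy_i^T\preceq J$, summing gives $\mathrm{tr}(BD)+\mathrm{tr}(JB^{-1})\ge2(d-k)$. Therefore
$$\mathrm{tr}\bigl((B-J)(B^{-1}-D)\bigr)=(d+1)+(d-k)-\mathrm{tr}(BD)-\mathrm{tr}(JB^{-1})\le k+1.\tag{3}$$
This is the step in which the dimension cancels.

Among the nonnegative integer vectors $m$ for which $B=B(m)$ is positive definite, maximize
$$\Psi(m)=\ln\det B(m)-\eta\sum_a\sigma_am_a-2\eta^2\sum_am_a.$$
Such vectors exist, since a single positive term makes $B$ positive definite. For each of them, (2) gives $0\le\mathrm{tr}(BD)\le d-k+\eta\sum_a\sigma_am_a$. So the second term of $\Psi$ is at most $d$. The first term grows at most logarithmically in $\sum_am_a$. Hence a maximizer exists.

Fix a maximizer, and let $g_a=u_a^TB^{-1}u_a$. Adding $\pm\eta u_au_a^T$ to $B$ multiplies its determinant by $1\pm\eta g_a$, and keeps it positive definite exactly when this factor is positive. Changing $m_a$ by one cannot increase $\Psi$, which gives the middle column of this table.

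| Change | Inequality | Consequence |
|---|---|---|
| $\sigma_a=1$, increase $m_a$ | $1+\eta g_a\le e^{\eta+2\eta^2}$ | $g_a\le1+4\eta$ |
| $\sigma_a=-1$, increase $m_a$ | $1-\eta g_a\le e^{-\eta+2\eta^2}$ | $g_a\ge1-4\eta$ |
| $\sigma_a=1$, decrease $m_a>0$ | $1-\eta g_a\le e^{-\eta-2\eta^2}$ | $g_a\ge1+\eta/2$ |
| $\sigma_a=-1$, decrease $m_a>0$ | $1+\eta g_a\le e^{\eta-2\eta^2}$ | $g_a\le1-\eta/2$ |

If a change destroys positive definiteness, its inequality holds because the left side is not positive. Each exponent $x$ has $|x|\le3\eta/2\le3/8$, so $e^x\le1+x+\frac23x^2\le1+x+\frac32\eta^2$. This gives the last column.

The first two rows are the required estimates. By the last two, $\sigma_a(g_a-1)\ge\eta/2$ whenever $m_a>0$. Together with (2) and (3), this yields
$$\frac{\eta^2}2\sum_am_a\le\eta\sum_a\sigma_am_a(g_a-1)\le\eta\sum_a\sigma_am_a\,u_a^T(B^{-1}-D)u_a\le k+1.\qquad■$$

**Theorem 3.2** *Let $P\subseteq\mathbb R^d$ be finite, and let $\mathcal F$ be any $k$-flat.*

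*(i) If no point of $P$ lies on $\mathcal F$, there are at most $32(k+1)/\varepsilon^2$ points $p_i\in P$, possibly repeated, and signs $\sigma_i$, such that*
$$B=J+\frac\varepsilon4\sum_i\sigma_i\frac{\hat p_i\hat p_i^T}{\mathrm{dist}(p_i,\mathcal F)^2}$$
*is positive definite, and $1-\varepsilon\le\hat p^TB^{-1}\hat p/\mathrm{dist}(p,\mathcal F)^2\le1+\varepsilon$ for all $p\in P$.*

*(ii) Let $r>0$, and suppose some point of $P$ is within distance $r$ of $\mathcal F$. There are multisets $Q^+,Q^-$ of at most $128(k+1)/\varepsilon^2$ points of $P$ in total, such that*
$$B=J+\frac{\varepsilon}{8r^2}\Bigl(\sum_{p\in Q^+}\hat p\hat p^T-\frac1{(1+\varepsilon)^2}\sum_{p\in Q^-}\hat p\hat p^T\Bigr)$$
*is positive definite, and the set $C=\{p\in P:\hat p^TB^{-1}\hat p\le(1+\varepsilon/2)r^2\}$ satisfies*
$$\{p\in P:\mathrm{dist}(p,\mathcal F)\le r\}\subseteq C\subseteq\{p\in P:\mathrm{dist}(p,\mathcal F)<(1+\varepsilon)r\}.\tag{4}$$

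*Proof:* For (i), apply Lemma 3.1 with $\eta=\varepsilon/4$, taking every vector $\hat p/\mathrm{dist}(p,\mathcal F)$ once with each sign.

For (ii), take $\eta=\varepsilon/8$. Points within distance $r$ get sign $1$ and $\rho=r$. Points at distance at least $(1+\varepsilon)r$ get sign $-1$ and $\rho=(1+\varepsilon)r$. The former lie in $C$. The latter have $\hat p^TB^{-1}\hat p\ge(1-\varepsilon/2)(1+\varepsilon)^2r^2\ge(1+\varepsilon)r^2$, so they do not. ■

The formula for $C$ does not mention $\mathcal F$. We can therefore list all such sets without knowing any flat.

**Corollary 3.3** *In $dn^{O(k/\varepsilon^2)}$ time, we can list $n^{O(k/\varepsilon^2)}$ subsets of $P$, such that every nonempty $S\subseteq P$ is contained in a listed set $C$ with $\mathcal{RD}_k(C)\le(1+\varepsilon)^2\mathcal{RD}_k(S)$.*

*Proof:* List $P\cap\mathcal G$ for every flat $\mathcal G$ spanned by at most $k+1$ points of $P$. This handles the sets $S$ of radius zero.

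Next, for every positive distance $\rho$ from a point of $P$ to such a flat, take the numbers $r=\rho(1+\varepsilon)^{-i}$, $i\ge0$, that are at least $\rho/(k+2)$. If $\mathcal{RD}_k(S)>0$, then by Lemma 2.3 one of these lies between $\mathcal{RD}_k(S)$ and $(1+\varepsilon)\mathcal{RD}_k(S)$. For each $r$, try all pairs $Q^+,Q^-$ of the size allowed by Theorem 3.2(ii), and list $C$ whenever $B\succ0$. The claim follows from (4), applied to an optimal flat of $S$. ■

## 4 Algorithms

It remains to fit a flat to each listed set, keeping the exponent linear in $k$. As in [HV04, Pan04], we improve a rough solution by guessing corrections. Here the corrections are perceptron updates to the labels of Lemma 2.5. Few are needed if we know a small subspace that nearly contains the optimal direction.

**Lemma 4.1** *We are given $P$, a $k$-flat $\mathcal F_0$ with direction $W$, a subspace $E\supseteq W$ of dimension $k+h$, and numbers $R>0$, $0\le s\le k$ and $0<\eta\le1/2$. In*
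$$(1/\eta)^{O(kh+ks/\eta)}\,n^{O(k/\eta)}$$
*time, we can list $k$-flats with the following property. Let $S\subseteq P$, and let $\mathcal F$ be a $k$-flat with direction $V$. If $\mathcal{RD}(S,\mathcal F_0)\le R$, $\mathcal{RD}(S,\mathcal F)\le R$ and $\mathrm{tilt}(V,E)\le s$, then some listed flat $\mathcal G$ has*
$$\mathcal{RD}(S,\mathcal G)^2\le\mathcal{RD}(S,\mathcal F)^2+\eta R^2.$$

*Proof:* Scale so that $R=1$, put the origin on $\mathcal F_0$, and let $\delta=\sqrt\eta/10$. Write $p=x_p+b_p$ with $x_p\in W$ and $b_p\perp W$. For $p\in S$, we have $\|b_p\|\le1$ and $\mathrm{dist}(x_p,\mathcal F)\le2$. Fix one of these projections and call it $x_0$. Then $\mathrm{dist}(x_p-x_0,V)\le4$ on $S$.

Let $\Pi_V|_W=UT$ be a polar decomposition, where $U:W\to V$ is an isometry and $0\preceq T\preceq I$. Put $A=U((1-\delta)T+\delta I)$. Then $\|A\|\le1$ and $\|A^{-1}\|\le1/\delta$. Since $(I-T)^2\preceq I-T^2$,
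$$\|Ax-\Pi_Vx\|=\delta\|(I-T)x\|\le\delta\,\mathrm{dist}(x,V)\quad\text{for }x\in W.\tag{5}$$

We next find maps $M_1,M_2$ into $W$ such that $A(M_1+M_2)b_p$ is close to $\Pi_Vb_p$. Let $Z=E\cap W^\perp$, so that $\Pi_Vb_p=\Pi_V\Pi_Zb_p+\Pi_V\Pi_{E^\perp}b_p$. Since $\dim Z=h$, Lemma 2.4 gives $(1/\delta)^{O(kh)}$ maps, one of which satisfies $\|M_1-A^{-1}\Pi_V\Pi_Z\|\le\delta$. (If $h=0$, take $M_1=0$.)

Start with $M_2=0$, and write $\Delta=\Pi_V\Pi_{E^\perp}-AM_2$. Initially $\|\Delta\|_F^2\le s$. Suppose $\|\Delta b_p\|>2\delta$ for some $p\in S$, and let $v=\Delta b_p/\|\Delta b_p\|$. Lemma 2.4 gives a fixed list of $(1/\delta)^{O(k)}$ vectors in $W$, one of which has $\|z-A^{-1}v\|\le\delta$. Thus $\|Az-v\|\le1/4$. Add $\delta zb_p^T$ to $M_2$. This lowers $\|\Delta\|_F^2$ by
$$2\delta\langle Az,\Delta b_p\rangle-\delta^2\|Az\|^2\|b_p\|^2\ge3\delta^2-\tfrac{25}{16}\delta^2\ge\delta^2 .$$
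After at most $s/\delta^2$ updates, $\|\Delta b_p\|\le2\delta$ on all of $S$.

Define the labels $y_p=x_p+(M_1+M_2)b_p$. Let $\pi$ be the projection onto $\mathcal F$, and let $f(y)=\pi(x_0)+A(y-x_0)$. By (5) and the choice of $M_1$ and $M_2$, we have $\|f(y_p)-\pi(p)\|\le4\delta+\delta+2\delta$ on $S$. As $f(y_p)\in\mathcal F$,
$$\|p-f(y_p)\|^2\le\mathcal{RD}(S,\mathcal F)^2+49\delta^2.$$
Apply Lemma 2.5 with parameter $\delta^2$. It gives a multiset $Q$ of $O(k/\delta^2)$ points, such that any $k$-flat $\mathcal G$ containing the image of $f_Q$ has $\mathcal{RD}(S,\mathcal G)^2\le\mathcal{RD}(S,\mathcal F)^2+99\delta^2$.

The algorithm tries every $M_1$, every sequence of at most $s/\delta^2$ pairs $(z,p)$ with $p\in P$, and every multiset $Q$ of this size from $P$. This requires no knowledge of $S$, $\mathcal F$ or $A$. Since $s\le k$, the number of choices is as stated. ■

The subspace $E$ comes from the relaxation. We run Lemma 2.7 with $\ell=k-t$. Either the rounded flat is good enough, or the weights that witness its failure locate the optimal direction.

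**Lemma 4.2** *A $k$-flat $\mathcal G$ with $\mathcal{RD}(P,\mathcal G)\le(1+\varepsilon)\mathcal{RD}_k(P)$ can be computed in $dn^{O(k\varepsilon^{-2}\log(1/\varepsilon))}$ time.*

*Proof:* It suffices to achieve the factor $1+O(\varepsilon)$. Assume $r=\mathcal{RD}_k(P)>0$, let $V$ be the direction of an optimal flat, and let $t$ be as in Lemma 2.7.

By (1) and Lemma 2.7 with $\ell=k$, we get a flat $\mathcal F_1$ with $\mathcal{RD}(P,\mathcal F_1)^2\le e^{3\varepsilon}r^2$. After enlarging it if necessary, its direction $W_1$ has dimension between $k$ and $k+t$. Let $P'$ be the projection of $P$ onto $\mathcal F_1$, so $\mathcal{RD}_k(P')\le r$.

Inside $\mathcal F_1$, Lemma 2.3 gives a $k$-flat for $P'$ of radius $R\le(k+2)r$. Apply Lemma 4.1 inside $\mathcal F_1$, with $E=W_1$, $s=0$ and $\eta=1/4$, and keep the best flat. This replaces $R^2$ by at most $r^2+R^2/4$. Repeat $\lceil\log_2(k+2)\rceil$ times, stopping if $R=0$. We obtain a $k$-flat $\mathcal F_0\subseteq\mathcal F_1$ with $\mathcal{RD}(P',\mathcal F_0)^2\le3r^2$, and hence $\mathcal{RD}(P,\mathcal F_0)^2\le8r^2$. So far we have spent $n^{O(k/\varepsilon)}$ time.

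Suppose that we have a subspace $E$ with
$$E\supseteq W_1,\qquad\dim E\le k+t/\varepsilon,\qquad\mathrm{tilt}(V,E)\le16t.\tag{6}$$
Apply Lemma 4.1 with $R=\mathcal{RD}(P,\mathcal F_0)$, $s=\min(k,16t)$ and $\eta=\varepsilon/8$. It yields a flat of squared radius at most $(1+\varepsilon)r^2$. The time is $(1/\varepsilon)^{O(kt/\varepsilon)}n^{O(k/\varepsilon)}$, as required.

If $k\le t$, then $E=W_1$ satisfies (6). Otherwise, run Lemma 2.7 with $\ell=k-t$, and consider the eigenvalues $\nu_i$ and orthonormal eigenvectors $v_i$ of the resulting matrix $C_w$.

- **Small tail, $\sum_{i>k-t}\nu_i\le e^{3\varepsilon}r^2$:** The rounded flat has dimension at most $k$ and radius at most $e^{3\varepsilon}r$. Any $k$-flat containing it will do.

- **Large tail, $\sum_{i>k-t}\nu_i>e^{3\varepsilon}r^2$:** Put $\nu=\nu_{k-t+1}$. By (1), $\sum_{i>k}\nu_i\le r^2$, so $t\nu>3\varepsilon r^2$. Let $E_0$ be spanned by the $v_i$ with $\nu_i\ge\nu/2$. Then $\dim E_0\le k+2r^2/\nu\le k+t/\varepsilon$.

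  Let $U$ be either $V$ or $W_1$, and let $\pi_i=\|\Pi_Uv_i\|^2$. By (1), $\sum_i\nu_i(1-\pi_i)\le e^{3\varepsilon}r^2<\sum_{i>k-t}\nu_i$. That is, $\sum_i\nu_i\pi_i>\sum_{i\le k-t}\nu_i$. On the other hand,
  $$\sum_i\nu_i\pi_i\le\nu\dim U+\sum_{i\le k-t}(\nu_i-\nu)-\sum_{i>k-t}(\nu-\nu_i)\pi_i .$$
  As $\dim U\le k+t$, the last sum is at most $2t\nu$. It is at least $(\nu/2)\,\mathrm{tilt}(U,E_0)$. So both $V$ and $W_1$ have tilt at most $4t$ out of $E_0$.

  Split $E_0=E'\oplus E''$ orthogonally, so that $E'\supseteq\Pi_{E_0}W_1$ and $\dim E'=\min(\dim W_1,\dim E_0)$. Then $\mathrm{tr}(\Pi_{E'}\Pi_{W_1})=\mathrm{tr}(\Pi_{E_0}\Pi_{W_1})\ge\dim W_1-4t$, so $\mathrm{tilt}(E',W_1)\le4t$.

  Put $E=W_1+E''$. Its dimension is at most $\max(\dim W_1,\dim E_0)$, and $\mathrm{tilt}(E_0,E)\le4t$. Finally,
  $$\|\Pi_{E^\perp}\Pi_V\|_F\le\|\Pi_{E^\perp}\Pi_{E_0}\|_F+\|\Pi_{E_0^\perp}\Pi_V\|_F\le4\sqrt t,$$
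  which proves (6).

The algorithm need not know $r$. It carries out both constructions, abandons the second if $\dim E_0>k+t/\varepsilon$, and returns the best flat found. ■

**Theorem 4.3** *For any set of $n$ points in $\mathbb R^d$, we can compute an $\varepsilon$-universal family of $k$-flats with either of the following bounds.*

*(i) The size is $n^{O(k/\varepsilon^2)}$, and the time is $dn^{O(k\varepsilon^{-2}\log(1/\varepsilon))}$.*

*(ii) The size is $(1/\varepsilon)^{O(k^2/\varepsilon)}n^{O(k/\varepsilon)}$, and the time is $d(1/\varepsilon)^{O(k^2/\varepsilon)}n^{O(k/\varepsilon)}$.*

*Proof:* For (i), apply Lemma 4.2 to each nonempty set listed by Corollary 3.3, using $\varepsilon/7$ in both. This gives one flat per set, and the total factor is $(1+\varepsilon/7)^3\le1+\varepsilon$.

For (ii), begin with the $1/2$-universal family given by (i), which has size $n^{O(k)}$. For each of its flats $\mathcal F_0$ and each positive $R=\mathrm{dist}(p,\mathcal F_0)$, $p\in P$, add the list of Lemma 4.1 with $h=0$, $s=k$ and $\eta=\varepsilon/2$. The tilt condition always holds. If $\mathcal{RD}_k(S)>0$, then some choice has $R=\mathcal{RD}(S,\mathcal F_0)\le\frac32\mathcal{RD}_k(S)$, and its list contains the required flat. ■

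**Theorem 4.4** *Let $P$ be a set of $n$ points in $\mathbb R^d$, and let $1\le j,\mu\le n$. Let $r$ be the smallest radius within which $j$ $k$-flats can cover $\mu$ points of $P$. We can compute $j$ $k$-flats that cover at least $\mu$ points within radius $(1+\varepsilon)r$, in time*
$$d\cdot\min\Bigl\{n^{O(k\varepsilon^{-2}(j+\log(1/\varepsilon)))},\ (1/\varepsilon)^{O(jk^2/\varepsilon)}n^{O(jk/\varepsilon)}\Bigr\}.$$

*Proof:* An optimal solution splits its covered points into at most $j$ sets $S_i$ with $\mathcal{RD}_k(S_i)\le r$. An $\varepsilon$-universal family has a flat of radius at most $(1+\varepsilon)r$ for each of them. So it suffices to evaluate all $j$-tuples from a family of Theorem 4.3. ■

## 5 Lower Bounds

We first show that no other formula could make signed core-sets asymptotically smaller.

**Proposition 5.1** *Let $\varepsilon\le1/3$. Suppose some rule produces a subset of $P$ from $P$, $r$, and a sequence of at most $m$ signed points of $P$. Suppose also that, for all $P,\mathcal F,r$ as in Theorem 3.2(ii), some sequence yields a set satisfying (4). Then $m\ge k\lfloor1/(9\varepsilon^2)\rfloor$.*

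*Proof:* Let $L=\lfloor1/(9\varepsilon^2)\rfloor$ and $\theta=L^{-1/2}\ge3\varepsilon$. Take orthonormal vectors $e_i$ and $e_{ia}$, for $1\le i\le k$ and $1\le a\le N$. Let $P$ consist of the points $e_i+e_{ia}$. For $L$-element sets $T_1,\dots,T_k\subseteq\{1,\dots,N\}$, let $\mathcal F$ be the linear span of the vectors $e_i+\theta\sum_{a\in T_i}e_{ia}$.

The squared distance from $e_i+e_{ia}$ to $\mathcal F$ is at most $r^2=3/2-\theta$ if $a\in T_i$. Otherwise it is $3/2>(1+\varepsilon)^2r^2$. So a set satisfying (4) determines $T_1,\dots,T_k$, and $(2kN+1)^m\ge\binom NL^k$. Now let $N\to\infty$. ■

A universal family is free to replace $\mathcal F$ by a different flat, so its size needs a separate argument. We use a random set of test points, as Alon and Klartag [AK17] do for sketching inner products.

**Theorem 5.2** *Let $\varepsilon$ be below a suitable absolute constant, and let $k\ge\varepsilon^{-2}\ln(1/\varepsilon)$. There is a set of $n=2^{O(\varepsilon^2k)}$ points in $\mathbb R^{2k}$ for which every $\varepsilon$-universal family has size $2^{\Omega(k^2)}=n^{\Omega(k/\varepsilon^2)}$.*

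*Proof:* Call two $k$-dimensional subspaces $U,V$ *far* if $\|\Pi_U-\Pi_V\|_F\ge\sqrt k/40$. For a far pair, let
$$A=A(V,U)=\{x:\mathrm{dist}(x,V)\le1,\ \mathrm{dist}(x,U)>1+\varepsilon\}.$$
We claim that $\gamma(A)\ge\xi$ for some $\xi=2^{-O(\varepsilon^2k)}$, where $\gamma$ is the Gaussian measure $N(0,I/k)$.

Put $\Delta=\Pi_V-\Pi_U$, so that $\|\Delta\|\le1$ and $\mathrm{tr}\,\Delta=0$. Let $\theta=12800\varepsilon\le1/2$ and $\gamma'=N(0,(I+\theta\Delta)/k)$. We have
$$\mathrm{tr}(\Delta\Pi_{U^\perp})=-\mathrm{tr}(\Delta\Pi_{V^\perp})=\|\Delta\|_F^2/2.$$
Thus, under $\gamma'$, the mean of $\mathrm{dist}(x,U)^2$ is at least $1+4\varepsilon$, and that of $\mathrm{dist}(x,V)^2$ is at most $1-4\varepsilon$. Both variances are at most $5/k$. By Chebyshev's inequality, $\gamma'(A)\ge1-10/(\varepsilon^2k)\ge1/2$.

The relative entropy of $\gamma'$ with respect to $\gamma$ is $-\frac12\ln\det(I+\theta\Delta)\le\theta^2k$. By the data processing inequality, it is at least $\gamma'(A)\ln(1/\gamma(A))-\ln2$. This proves the claim, with $\xi=\frac14e^{-2\theta^2k}$.

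Each set $A$ is defined by two quadratic inequalities, so these sets have VC dimension $O(k^2)$. By the net theorem [HW87], some $O(k^2\xi^{-1}\log\xi^{-1})$ points meet all of them. This number is $2^{O(\varepsilon^2k)}$, because $\ln k\le3\varepsilon^2k$. Let $P$ consist of these points and their negatives.

For a $k$-dimensional subspace $V$, let $S_V=\{p\in P:\mathrm{dist}(p,V)\le1\}$. A universal family contains a flat within distance $1+\varepsilon$ of every point of $S_V$. Since $S_V=-S_V$, the direction $U$ of this flat has the same property. So $P$ misses $A(V,U)$, and $U$ is not far from $V$.

It remains to find $2^{\Omega(k^2)}$ subspaces whose projections are pairwise at Frobenius distance at least $\sqrt k/20$, since each then needs its own flat. By Lemma 2.4(i), at least half of the $k\times k$ matrices with entries $\pm1/(10\sqrt k)$ have norm at most $1$. Greedily choose $2^{\Omega(k^2)}$ of these so that any two differ in at least $k^2/4$ entries. Two chosen matrices $X,X'$, with graphs $V,V'$, satisfy
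$$X-X'=\begin{pmatrix}-X'&I\end{pmatrix}(\Pi_V-\Pi_{V'})\begin{pmatrix}I\\X\end{pmatrix}.$$
Hence $\|\Pi_V-\Pi_{V'}\|_F\ge\|X-X'\|_F/2\ge\sqrt k/20$. ■

The last bound applies to all algorithms, whether or not they build a universal family. It concerns rational inputs in the usual bit model. We use the following consequence of ETH [CFK+15, Chapter 14]. Given an $N$-vertex graph whose vertices are partitioned into $K$ cliques, no $f(K)N^{o(K)}$ time algorithm, with $f$ computable, decides whether it has an independent set of size $K$.

**Theorem 5.3** *Assuming ETH, the smallest radius of a $k$-flat covering $\mu$ of $n$ given points cannot be $(1+\varepsilon)$-approximated in $f(k,\varepsilon)(nd)^{o(k/\varepsilon)}$ time, for any computable $f$. This remains true if $k$ is fixed, or if $\varepsilon\le1/2000$ is fixed.*

*Proof:* By adding isolated vertices as new cliques, assume $K=(k+1)m$. Either $k$ or $m$ may be held fixed. Split the cliques into groups $0,\dots,k$ of $m$ cliques each, and let $g(v)$ be the group of vertex $v$. Put $\theta=1/(100m)$ and $\Lambda=1000k/\theta$. In $\mathbb R^k$, let $a_0=0$ and $a_i=\Lambda e_i$.

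For $a\in\mathbb R^k$, a unit vector $z\in\mathbb R^N$ and $|\beta|\le1$, define the point $p(a,z,\beta)=(a,(1+\beta\theta)z)$. When the flat is the graph of an affine map $\theta u:\mathbb R^k\to\mathbb R^N$, this point will express the constraint $\langle z,u(a)\rangle\ge\beta$. The instance has three types of points.

1. For each vertex $v$, the point $p(a_{g(v)},e_v,1)$.
2. For each $i$ and $v$, the point $p(a_i,e_v,0)$.
3. For each edge $vv'$, the point $p(\bar a,-\frac35e_v-\frac45e_{v'},-\frac45c)$. Here $\bar a=(a_{g(v)}+a_{g(v')})/2$, and $c=1$ if $g(v)=g(v')$, while $c=1/2$ otherwise.

Repeat each point of types 2 and 3 $N+1$ times, and allow $N-K$ outliers. Every solution then covers a copy of each of these points, and at least $K$ points of type 1.

Suppose there is an independent set of size $K$. Let $u(a_i)$ be the indicator vector of its $m$ vertices in group $i$, and extend $u$ affinely. For the type 1 points of these vertices, and for all points of types 2 and 3, we have $\beta\le\langle z,u(a)\rangle\le1$ and $\|u(a)\|^2\le m$. Separating the component along $z$ gives $\|(1+\beta\theta)z-\theta u(a)\|^2\le1+m\theta^2$. So the optimal radius is at most $1+\theta/200$.

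Conversely, suppose that some flat has radius at most $1+\theta/10$. Because of the type 2 points, it passes within distance $3$ of every $(a_i,0)$. It is therefore the graph of an affine map $\theta u$ with Lipschitz constant at most $6\sqrt k/(\Lambda-6\sqrt k)\le\theta/100$. Every covered point satisfies
$$\|(1+\beta\theta)z-\theta u(a)\|\le(1+\theta/100)(1+\theta/10)<1+\theta/8,$$
and hence $\langle z,u(a)\rangle>\beta-1/8$.

Suppose the type 1 points of both ends of an edge $vv'$ are covered. By types 1 and 2, the coordinates $v$ and $v'$ of $u(\bar a)$ both exceed $c-1/8$. Type 3 then gives $\frac75(c-\frac18)<\frac45c+\frac18$. This says $c<1/2$, a contradiction. So the covered type 1 points form an independent set.

An approximation with $\varepsilon=\theta/20=1/(2000m)$ distinguishes the two cases. It still does so if we separate repeated points by moving each by less than $\theta/1000$. The instance has size $N^{O(1)}$, and $k/\varepsilon\le2000K$. ■

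## 6 Conclusions

Signed core-sets identify the points near a flat using $\Theta(k/\varepsilon^2)$ input points. They give universal families with the optimal exponent for large $k$, and algorithms for projective clustering with outliers whose exponent is linear in $k$. Some gaps remain:

- The time in Theorem 4.3(i) has a factor $\log(1/\varepsilon)$ in the exponent, which the size does not. It comes only from Lemma 4.2.
- We have not determined the smallest size of a universal family in every range of $n$, $k$ and $\varepsilon$. How does it pass from one bound of Theorem 4.3 to the other?
- Theorem 5.3 concerns one flat. Is the exponent $jk/\varepsilon$ necessary for $j$ flats with outliers?
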